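# Bias Saturates: Optimal Probabilistic Backward Error Bounds for Recursive Summation under Round-to-Nearest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic rounding error bounds for sums and dot products grow with the length $n$. When the errors are biased, the bounds become vacuous once $n$ reaches the reciprocal of the bias. This work determines how far they can be improved for recursive summation of real terms in binary round-to-nearest arithmetic with unit roundoff $u$, absent overflow and underflow. Following Bhola and Duraisamy, let the relative errors $\delta$ be independent and identically distributed, and let $\log(1+\delta)$ have mean $\hat\mu$ and variance $\hat\sigma^2$. We show that the effect of the bias saturates. For $\hat\sigma$ of order $u$ and $1/u\ll n\le e^{o(1/u)}$, the best backward error bound tends to $\min\{1,u|\hat\mu|/(\hat\mu^2+\hat\sigma^2)\}$, which *decreases* with the variance. In the same range of $n$, we find the asymptotically exact bound for the uniform and Beta models, slightly contracted so that they can occur. For arbitrary independent zero-mean errors the exact bound is $\sqrt{(3/8)u\log(nu)}$, and for mean-independent errors it is $\sqrt2$ times larger. The lower bounds come from random inputs whose actual rounding errors obey the model exactly.

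**Key words.** floating-point arithmetic, probabilistic rounding error analysis, backward error, lower bounds

**MSC codes.** 65G50, 65F99, 60F10

## 1. Introduction

Low-precision arithmetic makes it common to accumulate more than $1/u$ terms, where $u$ is the unit roundoff. In IEEE half precision, $1/u$ is only 2048. An error bound for such a computation must rest on some assumption about the rounding errors. *It is therefore important to know the strongest conclusion that a given assumption supports.*

Worst-case analysis bounds the backward error of $n$ additions by $\gamma_n=nu/(1-nu)$ [11]. Under rounding to nearest, the error of an addition also cannot exceed the term being added. Rump [19] and Jeannerod and Rump [15] used this fact to replace $\gamma_n$ by $nu$. Mascarenhas [18] and Lange and Rump [17] obtained $nu/(1+nu)$ under restrictions on $n$. None of these bounds is informative when $nu\gg1$.

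Probabilistic analysis treats the rounding errors as random variables. Higham and Mary [12] proved a bound of order $u\sqrt{n\log n}$ for independent zero-mean errors. Later work weakened independence to mean independence, sharpened the logarithmic factor, and used variances or properties of the data [3, 4, 10, 13, 14, 20]. For general data, these bounds become vacuous by $n\approx u^{-2}$. Hallman [9] observed that their eventual exponential growth does not occur under deterministic rounding. Bias adds a term linear in $n$, as in the analysis of limited-precision stochastic rounding [5].

The closest work is that of Bhola and Duraisamy [1]. They assume independent and identically distributed (i.i.d.) errors for which $\log(1+\delta)$ has mean $\hat\mu$ and variance $\hat\sigma^2$. Their constant is $\hat\gamma_n=e^{t+n|\hat\mu|}-1$, where $t$ grows like $\hat\sigma\sqrt n$. They evaluate it for a uniform law (the $\mathcal U$-model) and a Beta law (the $\beta$-model).

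In this work, we find the best bounds that these hypotheses permit in round-to-nearest arithmetic. The mechanism is that a rounding error of either sign requires an input term at least as large. Errors that cancel in the sum therefore still enlarge the denominator of the backward error. The main contributions are as follows.

1. **A characterization for every error model.** The largest backward error compatible with a given error sequence equals an explicit statistic of that sequence, up to a factor 3 and an additive $2u$. The lower bound requires $|\log(1+\delta)|\le u(1-3u)$ (Theorem 3.2).

2. **The optimal variance-informed bound.** Outside a logarithm, $n$ can be replaced by an effective length of at most $\lceil u/(\hat\mu^2+\hat\sigma^2)\rceil$. The result is optimal up to an absolute constant at confidence $0.99$ or higher, in the Gaussian range of Bernstein's inequality (Theorem 3.4). The level at which the bias saturates is found exactly (Corollary 3.5).

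3. **Exact asymptotics for the $\mathcal U$- and $\beta$-models.** Let $u\to0$, $n\to\infty$ and $u\log n\to0$, and contract both models by the factor $1-4u$. For a biased $\beta$-model, the optimal bound is asymptotic to $n|\hat\mu|/(1+nm)$, where $m=\mathbb E|\log(1+\delta)|$. For the $\mathcal U$-model with $nu\to\infty$, it is $\sqrt{u\log(nu)/6}$ (Theorem 3.7).

4. **Exact asymptotics for the zero-mean models.** For $nu\to\infty$ and $u\log n\to0$, the optimal bound is asymptotic to $\sqrt{(3/8)u\log(nu)}$ under independence and to $\sqrt{(3/4)u\log(nu)}$ under mean independence (Theorem 3.10).

All results concern the recursive order of summation. The lower bounds use real terms, as [1] allows. Remark 3.8 gives conditions under which floating-point terms suffice.

Section 2 defines the optimal bound, and §3 proves the main results. Section 4 applies them to linear algebra kernels, §5 evaluates the bounds, and §6 concludes.

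*Notation:* An interval is a nonempty set of consecutive indices in $\{1,\dots,n\}$. For $z\ne0$, $\operatorname{ufp}(z)$ is the largest power of two not exceeding $|z|$, and $\operatorname{ufp}(0)=0$. We write $f\sim g$ if $f/g\to1$, and "w.h.p." for "with probability tending to one". Matrix inequalities are componentwise.

## 2. Background

Let $\mathbb F$ be the binary floating-point numbers with $p\ge3$ significant bits and unbounded exponent range. Let $u=2^{-p}$, and let $\mathrm{fl}$ round to nearest with any tie rule. For $x_0\in\mathbb F$ and $x_1,\dots,x_n\in\mathbb R$, recursive summation computes
$$
\hat s_0=x_0,\qquad z_k=\hat s_{k-1}+x_k,\qquad \hat s_k=\mathrm{fl}(z_k)=z_k(1+\delta_k),
$$
with $\delta_k=0$ if $z_k=0$. Taking $x_0=0$ and $x_k=a_kb_k$ gives a dot product with fused multiply-add. Define
$$
e_k=\hat s_k-z_k,\qquad Y_k=\log(1+\delta_k),\qquad X=\sum_{k=0}^n|x_k|.
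$$
The backward error is the smallest componentwise relative perturbation of the terms that makes $\hat s_n$ their exact sum. It equals
$$
\varepsilon=\frac{|e_1+\dots+e_n|}{X},
$$
with $0/0=0$. Since $\hat s_{k-1}\in\mathbb F$ and rounding is to nearest,
$$
|e_k|\le|x_k|,\qquad |e_k|\le u\operatorname{ufp}(z_k). \tag{2.1}
$$
Both $|z_k|$ and $|\hat s_k|$ are at least $\operatorname{ufp}(z_k)$. Hence $|\delta_k|\le u$, $|Y_k|\le u$ and $\varepsilon\le1$.

### 2.1. Probabilistic Modeling of Rounding Errors

Round-to-nearest errors are functions of the input, so they are random only if the input is. A model restricts the joint law of the errors and leaves their dependence on the input arbitrary. The bounds of [1, 12] hold in this generality.

**Definition 2.1 (Optimal bound).** Let $\mathcal M$ be a class of joint laws for the errors, and let $\zeta\in(0,1)$. Then $\Gamma_n(\mathcal M;\zeta)$ is the infimum of all $\gamma\ge0$ such that $\mathbb P(\varepsilon\le\gamma)\ge\zeta$ for every random input whose errors have a law in $\mathcal M$.

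The *long-sum regime* is the limit
$$
u\to0,\qquad nu\to\infty,\qquad u\log n\to0,\qquad \zeta\text{ fixed}. \tag{2.2}
$$

We use the Hoeffding, Azuma and Chernoff inequalities [2]. We also use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $t$ with probability at most $1/t$. The last tool is the following pair of classical estimates, in which $\Phi$ is the standard normal distribution function.

**Lemma 2.2 (Bernstein's and Feller's inequalities [7, 8]).** Let $\xi_1,\dots,\xi_\ell$ be independent with mean zero, $|\xi_i|\le c$, and total variance $\tau^2$.

(a) For $L>0$, with probability at least $1-2e^{-L}$,
$$\max_j|\xi_1+\dots+\xi_j|\le\tau\sqrt{2L}+\tfrac23cL.$$

(b) There is an absolute constant $C$ such that, if $x\ge1$, $\tau>0$ and $Ccx\le\tau$, then
$$\mathbb P(\xi_1+\dots+\xi_\ell>x\tau)\ge(1-\Phi(x))\,e^{-Ccx^3/\tau}.$$

## 3. Methodology

We first reduce the backward error to a statistic of the error sequence. We then derive the optimal variance-informed and mean-informed bounds.

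### 3.1. From Rounding Errors to the Backward Error

For $y\in\mathbb R^n$ and an interval $I$, put
$$
D_I=\sum_{k\in I}y_k,\qquad A_I=\sum_{k\in I}|y_k|,\qquad c_I=\begin{cases}1,&n\in I,\\2,&n\notin I,\end{cases}
$$
and define
$$
\Lambda(y)=\max_I\frac{|D_I|}{c_I+A_I}.
$$
Call a pair $b,h\ge0$ *admissible* for $y$ if $|D_I|\le bA_I+hc_I$ for every $I$. The pairs $(1,0)$ and $(\Lambda,\Lambda)$ are always admissible. Unless stated otherwise, $y=Y$.

For $w\in\mathbb R^n$, let $\mathrm{TV}(w)=\sum_{k=1}^n|w_k-w_{k-1}|$ with $w_0=0$. The next lemma uses the discrete coarea formula.

**Lemma 3.1 (Level sets).** If $(b,h)$ is admissible for $y$, then every $w\in\mathbb R^n$ satisfies
$$
\Big|\sum_ky_kw_k\Big|\le b\sum_k|y_kw_k|+h\,\mathrm{TV}(w). \tag{3.1}
$$
If $(b,h)$ is admissible for $Y$ or for $\delta$, then $\varepsilon\le b+2h$.

*Proof.* Write $w_k=\int_0^\infty(\mathbf 1_{w_k>t}-\mathbf 1_{w_k<-t})\,dt$. Split each level set into maximal intervals and apply admissibility to each interval. The sum of their $c_I$ is the number of crossings of that level by $w_0,\dots,w_n$. Integrating over $t$ gives (3.1).

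By the mean value theorem, $e_k=Y_kw_k$ for some $w_k$ between $z_k$ and $\hat s_k$. The path $0,\hat s_0,z_1,\hat s_1,\dots,z_n,\hat s_n$ visits these points in order. Thus
$$
\mathrm{TV}(w)\le X+\sum_k|e_k|\le2X. \tag{3.2}
$$
Now (2.1) and (3.1) give $|\sum e_k|\le(b+2h)X$. For $\delta$, use $w=z$. ∎

From here on, let $v=u(1-3u)$ and $S=1+2u\in\mathbb F$.

**Theorem 3.2 (Pathwise characterization).**

(a) Every input satisfies $\varepsilon\le3\Lambda(Y)$.

(b) For every $y\in[-v,v]^n$ there is an input, depending measurably on $y$, with $Y=y$ and $\varepsilon\ge\Lambda(y)-2u$.

*Proof.* Part (a) is Lemma 3.1 with $b=h=\Lambda$.

For (b), we adapt the familiar example of a stagnating sum. Let $I$ be the first maximizing interval in a fixed ordering, and let $S_0=2^{-i}S$ with $i$ large. Prescribe $\hat s_0=0$, $\hat s_k=S$ for $k\in I$, and $\hat s_k=S_0$ for all other $k$. Take
$$
x_k=\hat s_ke^{-y_k}-\hat s_{k-1}. \tag{3.3}
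$$
The neighbors of $S$ in $\mathbb F$ are $S\pm2u$, and $S|e^{-y_k}-1|\le S(v+v^2)<u$. The same holds for $S_0$ after scaling. So $z_k=\hat s_ke^{-y_k}$ does round to $\hat s_k$, and $Y=y$.

We have $e_k=\hat s_k(1-e^{-y_k})$ and $|1-e^{-y_k}-y_k|\le u|y_k|$. Also $|x_k|\le|\hat s_k-\hat s_{k-1}|+|e_k|$. As $i\to\infty$, uniformly in $y$,
$$
\Big|\sum e_k\Big|\ge S(|D_I|-uA_I)-o(1),\qquad X\le S(1+u)(c_I+A_I)+o(1).
$$
Hence $\varepsilon\ge(\Lambda-u)/(1+u)-o(1)$. Since $\Lambda\le1$, this is at least $\Lambda-2u$ for some $i$ depending only on $n$ and $u$. ∎

Applying (b) to a random $y$ realizes any law on $[-v,v]^n$ as the exact law of actual rounding errors. The restriction to $[-v,v]$ excludes only a margin of width $O(u^2)$.

It remains to estimate maxima of sums over intervals. We use the exponential supermartingales and disjoint blocks that are standard for such maxima [6, 16].

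**Theorem 3.3 (Saturation).** Let $\rho\in[0,1]$, and suppose that for every $k$,
$$
\big|\mathbb E[Y_k\mid Y_1,\dots,Y_{k-1}]\big|\le\rho\,\mathbb E\big[|Y_k|\mid Y_1,\dots,Y_{k-1}\big], \tag{3.4}
$$
or that the same holds for the sequence $\delta$. Then, with probability at least $\zeta$,
$$
\varepsilon\le\rho+2t,\qquad t=\sqrt{u\log\frac{2n}{1-\zeta}}.
$$

*Proof.* We show that $(b,t/2)$ is admissible with probability at least $\zeta$, where $b=\rho+t$. The argument is the same for $Y$ and $\delta$.

Let $Z_k=Y_k-b|Y_k|$, and let $Y_k^\pm$ be the positive and negative parts of $Y_k$. By convexity,
$$
e^{2tZ_k/u}-1\le\frac{Y_k^+}{u}\big(e^{2t(1-b)}-1\big)+\frac{Y_k^-}{u}\big(e^{-2t(1+b)}-1\big).
$$
The conditional mean of the right side is a nonnegative multiple of $e^{-2tb}\,\mathbb Ee^{2t\xi}-1$, where $\xi=\pm1$ has mean at most $\rho$. Hoeffding's lemma gives $\mathbb Ee^{2t\xi}\le e^{2t\rho+2t^2}=e^{2tb}$. So the products of $e^{2tZ_k/u}$ from any starting index form a supermartingale.

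By Ville's inequality, the sums of $Z_k$ from a given index reach $t/2$ with probability at most $e^{-t^2/u}$. A union bound over the $n$ starting indices and the two signs of $Y$ proves admissibility. Lemma 3.1 completes the proof. ∎

### 3.2. Optimal Variance-informed Probabilistic Rounding Error Analysis

Let $\mathcal M(\hat\mu,\hat\sigma)$ consist of the i.i.d. models in which $Y_k$ has mean $\hat\mu$ and variance $\hat\sigma^2$. Assume $\kappa^2=\hat\mu^2+\hat\sigma^2>0$. Since $Y_k^2\le u|Y_k|$,
$$
m:=\mathbb E|Y_k|\ \ge\ m_0:=\max\{|\hat\mu|,\kappa^2/u\}.
$$

**Theorem 3.4 (Effective length).** Define
$$
\ell=\min\{n,\lceil1/m_0\rceil\},\qquad N=\lceil n/\ell\rceil,\qquad L=\log\frac{3N}{1-\zeta},
$$
$$
B=\ell|\hat\mu|+\hat\sigma\sqrt{2\ell L}+\tfrac43uL.
$$

(a) For all $n$ and $\zeta$, we have $\Gamma_n(\mathcal M(\hat\mu,\hat\sigma);\zeta)\le6B$.

(b) There is an absolute constant $K$ such that, if $\kappa\le v$, $\zeta\ge0.99$ and $\ell\hat\sigma^2\ge K^2u^2L$, then $\Gamma_n(\mathcal M(\hat\mu,\hat\sigma);\zeta)\ge B/30$.

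*Proof.* (a) If $L>1/(8u)$, then $6B>1\ge\varepsilon$. So assume $L\le1/(8u)$. Cut the indices into $N$ blocks of length $\ell$, the first possibly shorter.

By Lemma 2.2(a), all suffix sums of a given block have modulus at most $B$, except with probability $2e^{-L}$. If $N\ge2$, then $\ell m\ge1$. In that case Chernoff's bound shows that a full block has $A_I\ge1/2$, except with probability $e^{-1/(8u)}\le e^{-L}$. All these events hold together with probability at least $\zeta$.

Any interval $I$ consists of at most one block suffix, $f$ further full blocks, and at most one difference of two suffixes. The last part is absent if $n\in I$. On the above events $f\le2A_I$, so $(2B,3B/2)$ is admissible. Lemma 3.1 gives $\varepsilon\le5B$.

(b) The statistic $\Lambda$ is even, so assume $\hat\mu\ge0$. Put $m_1=\max\{\hat\mu,\kappa^2/v\}\le\kappa$ and $a=\kappa^2/m_1\le v$. Define a law by
$$
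\mathbb P(Y_k=\pm a)=\frac{m_1\pm\hat\mu}{2a},\qquad \mathbb P(Y_k=0)=1-\frac{m_1^2}{\kappa^2}. \tag{3.5}
$$
It has the required two moments, and $\mathbb E|Y_k|=m_1\le2m_0$. Call a full block $I$ *good* if
$$
D_I\ge\ell\hat\mu+\tfrac12\hat\sigma\sqrt{\ell L}\qquad\text{and}\qquad A_I\le7.
$$

We have $L\ge\log300$, so $x=\sqrt L/2$ is at least 1 and $1-\Phi(x)\ge\frac14e^{-x^2}$. For large $K$, Lemma 2.2(b) shows that the first condition has probability at least $\frac14e^{-L/3}$.

Since $\ell m_1\le3$, the second condition fails with probability at most $e^{(3(e-1)-7)/u}\le e^{-1/u}$. Moreover $K^2u^2L\le\ell m_0u\le2u$, so $1/u\ge K^2L/2$. For large $K$, a block is therefore good with probability at least $\frac15e^{-L/3}\ge8e^{-L}$.

There are at least $N/2$ full blocks, and they are independent. Some block is good with probability at least $1-e^{-4(1-\zeta)/3}>1-\zeta$. On this event, the input of Theorem 3.2(b) satisfies
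$$
\varepsilon\ge\tfrac19\big(\ell\hat\mu+\tfrac12\hat\sigma\sqrt{\ell L}\big)-2u\ge B/30.
$$
The last step uses $\hat\sigma\sqrt{\ell L}\ge KuL$ with $K$ large. ∎

The quantity $B$ has the form of the exponent $t+n|\hat\mu|$ in $\hat\gamma_n$, with $\ell$ in place of $n$. Under the conditions of (b), the bound of [1] thus has the right order for $n\le1/m_0$, apart from its logarithmic factor. Beyond that length, only the logarithm grows.

**Corollary 3.5 (Saturation level).** In the regime (2.2), suppose that $\hat\mu/u\to\mu$ and $\hat\sigma/u\to\sigma>0$, with $\kappa\le v$. Then
$$
\Gamma_n(\mathcal M(\hat\mu,\hat\sigma);\zeta)\to\min\Big\{1,\frac{|\mu|}{\mu^2+\sigma^2}\Big\}.
$$

*Proof.* Theorem 3.3 with $\rho=|\hat\mu|/m_0$ gives the upper bound. For the law (3.5) and $I=\{1,\dots,n\}$, Chebyshev's inequality gives $\Lambda\ge|\hat\mu|/m_1-o(1)$ w.h.p. Since $m_1\sim m_0$, Theorem 3.2(b) gives the lower bound. ∎

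At a fixed bias, a larger variance raises $\hat\gamma_n$ but lowers the saturation level.

#### 3.2.1. The $\mathcal U$-model and the $\beta$-model

In the $\mathcal U$-model of [1], $\delta$ is uniform on $[-u,u]$. In the $\beta$-model, $Y$ is a $\operatorname{Beta}(\alpha,\beta)$ variable mapped affinely onto $[\log(1-u),\log(1+u)]$. Both give a small probability to errors that rounding to nearest cannot produce. We therefore multiply $Y$ by $1-4u$, which places it in $[-v,v]$.

In these models, errors of nearly maximal size occur frequently. Each one forces the partial sum to lie close to a power of two. This allows us to remove the factor 3 from Theorem 3.2.

**Lemma 3.6 (Frequent large errors).** Let $u\le\eta\le1/30$ and $g=\lfloor\eta/u\rfloor\le n$. Suppose that every $g$ consecutive indices include one with $|Y_k|\ge u/(1+\eta)$. Then every admissible pair $(b,h)$ satisfies
$$
\varepsilon\le(1+20\eta)\Lambda+4\eta b+4h.
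$$

*Proof.* Write $e_k=Y_kw_k$ as in Lemma 3.1. Let $k_1<\dots<k_J$ be the indices with $|Y_k|\ge u/(1+\eta)$, and put $R_j=\operatorname{sign}(z_{k_j})\operatorname{ufp}(z_{k_j})$. By (2.1),
$$
1\le w_{k_j}/R_j\le1+\eta,\qquad|\hat s_{k_j}-R_j|\le2\eta|R_j|. \tag{3.6}
$$
Set $k_0=0$, $k_{J+1}=n$, $R_0=0$ and $R_{J+1}=R_J$. Each block $I_j=(k_{j-1},k_j]$ has at most $g$ indices. On $I_j$, define $r_k=R_j$ and $\bar w_k=w_{k_{\min(j,J)}}$.

By (3.2), $\sum|Y_k||w_k-\bar w_k|\le gu\,\mathrm{TV}(w)\le2\eta X$. Hence $\sum|Y_k\bar w_k|\le(1+2\eta)X$, and (3.6) gives
$$
\sum_k|Y_k||w_k-r_k|\le2\eta X+\eta(1+2\eta)X\le4\eta X. \tag{3.7}
$$

Let $X_j$, $M_j$ and $Q_j$ be the sums over $I_j$ of $|x_k|$, $|Y_kr_k|$ and $|Y_k||w_k-r_k|$, with $|x_0|$ added to $X_1$. Put $\Delta_j=|R_j-R_{j-1}|$. We claim that
$$
\Delta_j+M_j\le\frac{1+2\eta}{1-8\eta}(X_j+Q_j). \tag{3.8}
$$
If $\Delta_j=0$, this follows from $|e_k|\le|x_k|$.

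Otherwise $R_j$ and $R_{j-1}$ are distinct, and each is zero or a signed power of two. Thus $|R_j|+|R_{j-1}|\le3\Delta_j$ and $M_j\le\eta|R_j|\le2\eta\Delta_j$. By (3.6), the partial sum moves by at least $(1-6\eta)\Delta_j$ across the block, where for $j=1$ we measure from zero. Therefore
$$
(1-6\eta)\Delta_j\le X_j+\sum_{k\in I_j}|e_k|\le X_j+Q_j+2\eta\Delta_j,
$$
which proves (3.8).

Summing (3.8) and using (3.7) gives $\mathrm{TV}(r)+\sum|Y_kr_k|\le(1+20\eta)X$. In particular, $\mathrm{TV}(w-r)\le4X$. Apply (3.1) to $r$ with the pair $(\Lambda,\Lambda)$ and to $w-r$ with the pair $(b,h)$. ∎

**Theorem 3.7 (Exact bounds for a given law).** Let $u\to0$, $n\to\infty$ and $u\log n\to0$, with $\zeta$ fixed. Let $\mathcal M$ consist of one i.i.d. model, with $|Y_k|\le v$. Suppose that $Y_k/u$ converges in law to a variable $V$ with $\operatorname{ess\,sup}|V|=1$.

(a) If $\mathbb EV\ne0$, then
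$$\Gamma_n(\mathcal M;\zeta)\sim\frac{n|\hat\mu|}{1+nm}.$$

(b) If $\hat\mu=O(u^2)$ and $nu\to\infty$, then
$$\Gamma_n(\mathcal M;\zeta)\sim\lambda:=\frac{\hat\sigma}{2}\sqrt{\frac{\log(nu)}{m}}.$$

*Proof.* Note that $m$ is of order $u$. For fixed $\eta$, the probability that $|Y_k|\ge u/(1+\eta)$ is eventually at least some $c>0$. The frequency condition of Lemma 3.6 thus fails with probability at most $n(1-c)^g\to0$.

(a) By Hoeffding's inequality, w.h.p. every interval, of length $j$ say, has both $|D_I-j\hat\mu|$ and $|A_I-jm|$ at most $u\sqrt{6j\log n}$. Then, uniformly in $I$,
$$
\left|\frac{|D_I|}{c_I+A_I}-\frac{j|\hat\mu|}{c_I+jm}\right|\le\frac{2u\sqrt{6j\log n}}{1+jm}=o(\min\{nu,1\}).
$$
So $\Lambda\sim n|\hat\mu|/(1+nm)$ on this event, and Theorem 3.2(b) gives the lower bound.

For the upper bound, pass to a subsequence on which $nu$ is bounded away from zero or tends to zero. In the first case, use Lemma 3.6 with $(b,h)=(1,0)$ and let $\eta\to0$. In the second, $\sum|e_k|\le nu\max|w_k|\le2nuX$. Then (3.1) and (3.2) give $\varepsilon\le(1+4nu)\Lambda$.

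(b) Put $L=\log(nu)$, so that $\lambda$ is of order $\sqrt{uL}$. We first show that $(b,h)=(a_1\lambda,a_2\lambda)$ is admissible w.h.p. for any positive constants with $a_1a_2>1$.

Choose $\omega<1$ with $\omega a_1a_2>1$. Let $\theta=2\omega bm/\hat\sigma^2$ and, for either fixed sign, $Z_k=\pm Y_k-b|Y_k|$. Then
$$
\mathbb EZ_k\sim-bm,\qquad\mathbb EZ_k^2\sim\hat\sigma^2,\qquad\theta u\to0,\qquad2\theta h=\omega a_1a_2L.
$$
Taylor expansion gives $\mathbb Ee^{\theta Z_k}=1-\theta bm(1-\omega+o(1))\le1$. By Ville's inequality in reverse time, the sum of $Z_k$ over some interval containing $n$ reaches $h$ with probability at most $e^{-\theta h}\to0$.

For the other intervals, let $H_0=0$, $H_k=\max\{0,H_{k-1}+Z_k\}$ and $f(r)=e^{\theta r}-1-\theta r$. Since $f\ge0=f(0)$,
$$
\mathbb E[f(H_k)\mid Z_1,\dots,Z_{k-1}]\le f(H_{k-1})+\theta|\mathbb EZ_1|.
$$
Stopping when $H_k$ first reaches $2h$ gives
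$$
\mathbb P\big(\max_kH_k\ge2h\big)\le\frac{n\theta|\mathbb EZ_1|}{f(2h)}=O\big(Le^{L-\omega a_1a_2L}\big)\to0.
$$
Every interval sum of $Z_k$ is at most $\max_k H_k$, so the pair is admissible w.h.p.

Taking $a_1=a_2=1+\eta$ gives $\Lambda\le(1+\eta)\lambda$. Taking $a_1=2/\sqrt\eta$ and $a_2=\sqrt\eta$ in Lemma 3.6 then gives $\varepsilon\le(1+O(\sqrt\eta))\lambda$ w.h.p.

For the lower bound, take disjoint blocks of length $\lceil2/m\rceil$. Their number is of order $e^L$. By Lemma 2.2(b), each satisfies
$$D_I\ge2(1-\eta)\hat\sigma\sqrt{L/m}-O(u)$$
with probability at least $e^{-(1-\eta)^2L-o(L)}$. So w.h.p. one of them does. By Hoeffding's inequality, w.h.p. all of them have $A_I\le2+\eta$. Hence $\Lambda\ge(1-O(\eta))\lambda$. Apply Theorem 3.2(b) and let $\eta\to0$. ∎

Part (a) covers the $\beta$-model with fixed $\alpha\ne\beta$. When every error has the same sign and nearly maximal size, it reduces to the expression $nu/(1+nu)$ of [17, 18]. Part (b) covers $\alpha=\beta$ and the $\mathcal U$-model. For the latter, $\hat\sigma^2\sim u^2/3$ and $m\sim u/2$, so $\Gamma_n\sim\sqrt{u\log(nu)/6}$.

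**Remark 3.8 (Floating-point terms).** Suppose that $S(e^{-Y_k}-1)\in\mathbb F$ almost surely, which can be arranged by changing $Y_k$ by $O(u^2)$. The lower bound in Theorem 3.7(a) is then attained by $x_0=S$ and the i.i.d. floating-point terms $x_k=S(e^{-Y_k}-1)$.

For part (b), assume also that $\mathbb P(Y_k=0)$ is bounded away from zero. Then w.h.p. two consecutive zeros occur within every $O(\log n)$ indices. In the construction (3.3), enlarge $I$ on each side until it is flanked by such a pair or reaches the end of the sequence. Use each pair to move exactly between $S_0$ and $S$ by way of zero, and let $x_0$ be the initial level. All terms now lie in $\mathbb F$, and the lower bound falls by at most $O(u\log n)=o(\lambda)$.

### 3.3. Optimal Mean-informed Probabilistic Rounding Error Analysis

Let $\mathcal M_{\rm ind}$ be the model of [12], in which the $\delta_k$ are independent with mean zero. Let $\mathcal M_{\rm mi}$ be the mean-independent model of [3], in which $\mathbb E[\delta_k\mid\delta_1,\dots,\delta_{k-1}]=0$. The law of $\delta_k$ may now vary with $k$. The worst inputs then move the partial sum slowly from one power of two to the next. The following lemma measures what such inputs can gain.

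**Lemma 3.9 (Sum of squared errors).** For an interval $W=[i,j]$, let
$$H=|\hat s_{i-1}|+\sum_{k\in W}|x_k|,\qquad\Delta=\max_{k\in W}|e_i+\dots+e_k|.$$
Then
$$
\sum_{k\in W}e_k^2\le\tfrac38u(H+3\Delta)^2\qquad\text{and}\qquad\sum_{k\in W}e_k^2\le\tfrac3{16}u(H+|\hat s_j|+7\Delta)^2.
$$

*Proof.* Let $t_k=\hat s_{i-1}+x_i+\dots+x_k$ and $P=\max_{k\in W}\operatorname{ufp}(z_k)$. Then $|z_k-t_k|\le\Delta$ and $|e_k|\le2\Delta$. Consider the path $0,t_{i-1},\dots,t_j$, which has length $H$.

By (2.1), the segment ending at $t_k$ has a final portion of length $|e_k|$. Every point $y$ of that portion satisfies $|z_k|\le|y|+3\Delta$. Since $e_k^2\le u|e_k|\operatorname{ufp}(z_k)$,
$$
\sum_{k\in W}e_k^2\le u\int_{\rm path}\min\{P,\operatorname{ufp}(|y|+3\Delta)\}\,|dy|.
$$
The path passes every level $0<|y|<P-3\Delta$, and $\int_0^P\operatorname{ufp}(y)\,dy=P^2/3$. The integral therefore falls short of $PH$ by at least $\frac23P^2-3\Delta P$. It is thus at most
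$$P(H+3\Delta)-\tfrac23P^2\le\tfrac38(H+3\Delta)^2.$$

For the second bound, return the path to zero. This adds at most $|\hat s_j|+\Delta$ to its length, and each level is now passed twice. The integral is at most $P(H+|\hat s_j|+7\Delta)-\frac43P^2$. Maximize over $P$. ∎

**Theorem 3.10 (Exact mean-informed bounds).** In the regime (2.2),
$$
\Gamma_n(\mathcal M_{\rm ind};\zeta)\sim\sqrt{\tfrac38u\log(nu)},\qquad\Gamma_n(\mathcal M_{\rm mi};\zeta)\sim\sqrt{\tfrac34u\log(nu)}.
$$

*Proof.* Put $L=\log(nu)$. Fix a small power of two $\eta$, which tends to zero after $u$ does. The constants in $O(\eta)$ are absolute. Steps 1–3 prove the upper bounds, and Steps 4–5 prove the lower bounds.

*Step 1: cells.* Assume mean independence. Cut the indices from left to right into cells, closing a cell as soon as its sum of $\delta_k^2$ reaches $\eta^2u$. At most one cell is incomplete. There are at most $e^L/\eta^2+1$ cells, and each has $\sum\delta_k^2\le q:=\eta^2u+u^2$. The cell containing $k$ is determined by the earlier errors. Let $D_j$ be the sum of $\delta_k$ over cell $j$, and let $J=\eta^{-3}$.

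Weight the errors in $J$ consecutive cells by the entries of a fixed unit vector, treating missing cells as empty. This gives a martingale whose squared increments sum to at most $q$. For small $|y|$ we have $e^{y-(1+\eta)y^2/2}\le1+y$. Apply this with $y$ equal to $t/((1+\eta)q)$ times an increment. Ville's inequality shows that, for $t=O(\sqrt{uL})$ and small $u$, the martingale reaches $t$ with probability at most
$$
\exp\Big(-\frac{t^2}{2(1+\eta)q}\Big). \tag{3.9}
$$
Take $t=(1+\eta)\sqrt{2qL}$. Apply a union bound over all positions and over a finite $\eta$-net of unit vectors that contains the signed coordinate vectors. Then w.h.p. every sum of $\delta_k$ over an interval within a cell has modulus at most $2t$. Also, every $J$ consecutive cells satisfy
$$
\sum_j D_j^2\le(1+O(\eta))\,2\eta^2uL. \tag{3.10}
$$

The proof of Theorem 3.3, at confidence $1-1/n$, gives w.h.p. an admissible pair $(b,h)$ for $\delta$ with $b,h\to0$. The pair $(b,2h)$ is admissible for every contiguous subsequence. By Lemma 3.1, we thus have $\Delta=o(H)$ in Lemma 3.9, uniformly in $W$.

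*Step 2: windows.* Let $\bar z_j$ be a value of $z_k$ of least modulus in cell $j$. Summation by parts, together with $\max|z_k|\le\mathrm{TV}(z)\le2X$, gives
$$
\sum_ke_k=\sum_{j\ \rm complete}D_j\bar z_j+O(\eta\sqrt{uL})\,X. \tag{3.11}
$$
Let $X_j$ be the sum of $|x_k|$ over a complete cell. Then $X_j\ge|\bar z_j|\sum|\delta_k|\ge\eta^2|\bar z_j|$. So the partial sum at the end of the cell has modulus at most $|\bar z_j|+2X_j\le3\eta^{-2}X_j$.

Group the complete cells into windows by cutting after every $J$th one. For one of the $J$ possible offsets, the moduli of the partial sums at the cuts total at most $3\eta X$. Attach the incomplete cell to the adjacent window.

In a complete cell, $\eta^2u\bar z_j^2\le\sum e_k^2$. By (3.10) and the Cauchy–Schwarz inequality, a window $W$ contributes at most
$$
(1+O(\eta))\Big(2L\sum_{k\in W}e_k^2\Big)^{1/2}
$$
in modulus to the sum in (3.11). Use the first bound of Lemma 3.9 for the last window and the second bound for the others. The lengths $H$ and $H+|\hat s_j|$ in these bounds total at most $(1+6\eta)X$.

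Up to a factor $1+O(\eta)$, the last window has coefficient $\sqrt{3uL/4}$, and every other window has coefficient $\sqrt{3uL/8}$. This proves the upper bound for $\mathcal M_{\rm mi}$.

*Step 3: independence.* If the errors are independent, the reversed sequence is also mean independent. We may therefore form the cells from right to left. The last window then lies in the first $J$ cells formed, so it needs no union bound over positions. By (3.9), w.h.p. it satisfies $\sum D_j^2\le\eta^2uL$. Its coefficient drops to $\sqrt{3uL/8}$, which proves the upper bound for $\mathcal M_{\rm ind}$.

*Step 4: stages.* A stage has a level $P\le1$ that is a power of two, a direction $\chi$, a length $M$, and targets $\bar s_i=\bar s_0+\chi iuP$ for $1\le i\le M$. There are three kinds, where $T\in(0,1)$ is chosen below.

| Stage | $\chi$ | $\bar s_0$ | $M$ |
|---|---|---|---|
| rising | $1$ | $(1+\eta)P$ | $(1-2\eta)/u$ |
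| flat | $0$ | $(1+\eta)P$ | $\lfloor T/u\rfloor$ |
| falling | $-1$ | $(2-\eta)P$ | $(1-2\eta)/u$ |

Let $\xi_i$ be independent uniform signs, and let $W_i=\xi_1+\dots+\xi_i$. Prescribe
$$
\delta_i=(1-\eta)uP\xi_i/\bar s_i,\qquad\hat s_i=\bar s_i+|\chi|uPW_i.
$$
Define the terms by (3.3) with $y_i=\log(1+\delta_i)$.

Put $\omega=(uL)^{1/4}\to0$, and call the stage *regular* if $\max_iu|W_i|\le\omega$. By the maximal Hoeffding inequality, regularity fails with probability at most $2e^{-L/(2\omega^2)}=o(e^{-L})$.

In a regular stage with $u$ small, $\hat s_i$ is a multiple of $2uP$ in $(P,2P)$. Moreover, $e_i=\hat s_i\delta_i/(1+\delta_i)$ satisfies
$$|e_i|<uP,\qquad|e_i-uP\xi_i|\le2\eta uP.$$
So the prescribed values are the computed ones. Also $|x_i|\le(1+2\eta)uP$, apart from the jump to $\bar s_0$ that is included in the first term.

Finally,
$$
e_i=(1-\eta)uP\xi_i+|\chi|uP\delta_iW_{i-1}+O(u^2).
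$$
The middle terms are martingale differences, bounded by $u\omega$ until regularity fails. By Azuma's inequality, their stopped sum exceeds $\sqrt{\omega uL}$ in modulus with probability at most $2e^{-L/(2\omega)}$. Hence, except with probability $o(e^{-L})$, the stage is regular and
$$
\sum_ie_i=(1-\eta)uPW_M+o(\sqrt{uL}). \tag{3.12}
$$

*Step 5: trials.* A trial consists of rising stages at $P=\eta,2\eta,\dots,\frac12$, a flat stage at $P=1$, and falling stages at $P=\frac12,\dots,\eta$. The jumps into, between and out of its stages total $O(\eta)$. When all its stages are regular, its terms have total modulus at most $2+T+O(\eta)$.

Let $G$ be the sum of the main terms in (3.12) over the trial. Its variance is $\tau^2=(1+O(\eta))u(\frac23+T)$. Call the trial *successful* if $G>(1-\eta)\tau\sqrt{2L}$. By Lemma 2.2(b), this has probability at least $e^{-(1-\eta)^2L-o(L)}$.

Prescribe the errors of as many consecutive independent trials as fit, and set any remaining errors to zero. For fixed $\eta$, the number of trials is of order $e^L$. So w.h.p. some trial succeeds, and all stages are regular and satisfy (3.12).

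On this event, use the partial sums of Step 4 during the first successful trial. Elsewhere, use (3.3) at a negligibly small level $S_0$. Off this event, use the level $S_0$ throughout. In all cases the actual errors are the prescribed ones, which are independent with mean zero. With $T=2/3$, w.h.p.
$$
\varepsilon\ge(1-O(\eta))\frac{\sqrt{2uL(2/3+T)}}{2+T}=(1-O(\eta))\sqrt{\tfrac38uL}.
$$

For $\mathcal M_{\rm mi}$, omit the falling stages, and set all terms and errors to zero after the first successful trial. Success is determined by past errors, so mean independence is preserved. The ratio becomes $\sqrt{2uL(1/3+T)}/(1+T)$, which equals $\sqrt{3uL/4}$ at $T=1/3$. ∎

## 4. Backward error in numerical linear algebra kernels

Theorem 3.3 allows the terms to depend on the errors in any way. It therefore applies when the terms are themselves computed quantities. Define
$$
\bar\gamma(M)=\rho+2\sqrt{u\log\frac{2M}{1-\zeta}}+2u.
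$$

**Theorem 4.1 (Dot products, matrix-vector products and LU factorization).** Let $\mathbf a,\mathbf b\in\mathbb F^n$ and $\mathbf A\in\mathbb F^{n\times n}$. Suppose that every inner sum is accumulated recursively and that its addition errors satisfy the hypothesis of Theorem 3.3. Then each of the following holds with probability at least $\zeta$, with or without fused multiply-add.

(a) The computed dot product is $(\mathbf a+\Delta\mathbf a)^T\mathbf b$, with $|\Delta\mathbf a|\le\bar\gamma(n)|\mathbf a|$.

(b) The computed matrix-vector product is $(\mathbf A+\Delta\mathbf A)\mathbf b$, with $|\Delta\mathbf A|\le\bar\gamma(n^2)|\mathbf A|$.

(c) If Doolittle's method runs to completion, then $|\mathbf A-\hat{\mathbf L}\hat{\mathbf U}|\le\bar\gamma(n^3)(|\mathbf A|+|\hat{\mathbf L}||\hat{\mathbf U}|)$.

*Proof.* Suppose that there are at most $M$ additions. Take the union bound in Theorem 3.3 over all of them as starting indices. With probability at least $\zeta$, every accumulation then has $\varepsilon\le\bar\gamma(M)-2u$.

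Rounding a product changes it by a relative amount at most $u$. The computed value of $c+\sum a_kb_k$ therefore has error at most
$$
\big(\varepsilon(1+u)+u\big)\Big(|c|+\sum|a_kb_k|\Big)\le\bar\gamma(M)\Big(|c|+\sum|a_kb_k|\Big).
$$
Distributing this error in proportion to $|a_kb_k|$ proves (a) and (b).

For (c), apply the same bound to $\mathbf A_{ij}-\sum_{k<\min(i,j)}\hat{\mathbf L}_{ik}\hat{\mathbf U}_{kj}$. When $i>j$, the final division adds at most $u|\hat{\mathbf L}_{ij}\hat{\mathbf U}_{jj}|$ to the residual. ∎

## 5. Numerical comparison of the bounds

The values in this section are evaluations of the formulas at overall confidence $0.99$. For independent zero-mean errors, the table compares Theorem 3.3 with the constant $\tilde\gamma_n$ of [12], calibrated as in [1] for a dot product.

| Precision | $n$ | $\tilde\gamma_n$ | Theorem 3.3 |
|---|---|---|---|
| $u=2^{-11}$ | $10^4$ | $0.30$ | $0.17$ |
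| $u=2^{-11}$ | $10^6$ | $25$ | $0.19$ |
| $u=2^{-24}$ | $10^9$ | $0.014$ | $0.0025$ |
| $u=2^{-24}$ | $10^{12}$ | $0.63$ | $0.0028$ |
| $u=2^{-24}$ | $10^{15}$ | $7\times10^8$ | $0.0031$ |

For a biased example, take the $\beta$-model with $(\alpha,\beta)=(1.5,2)$, which is used in [1]. Here $|\hat\mu|\approx u/7$ and $m\approx0.413u$, so $\rho\approx0.346$. In single precision, $\hat\gamma_n$ exceeds one before $n=10^8$. Theorem 3.3 gives $\varepsilon\le0.35$ for every $n\le10^{15}$.

Saturation also provides a test of the model. A sum of positive terms that stagnates for long enough has backward error close to one. If this happens in most trials at such a length, the addition errors cannot follow this $\beta$-model, even though they respect the bound $\hat\gamma_n$.

## 6. Concluding remarks

For recursive summation under rounding to nearest, the hypotheses of probabilistic error analysis imply much stronger bounds than the standard relative error model reveals. Under i.i.d. errors, bias accumulates only over about $1/m$ additions, and its contribution then levels off at $|\hat\mu|/m$. The remaining fluctuation is $O(\sqrt{u\log n})$, which tends to zero for all $n\le e^{o(1/u)}$.

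Inputs that realize the models exactly show that the saturation level and the constants in Theorems 3.7 and 3.10 cannot be improved. The proofs rely on $|e_k|\le|x_k|$ along a single chain of additions. They do not cover directed rounding or general summation trees.

## References

[1] S. Bhola and K. Duraisamy, *Bias- and variance-aware probabilistic rounding error analysis for floating-point arithmetic*, arXiv:2404.12556.

[2] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[3] M. P. Connolly, N. J. Higham, and T. Mary, *Stochastic rounding and its probabilistic backward error analysis*, SIAM J. Sci. Comput., 43 (2021).

[4] E.-M. El Arar, D. Sohier, P. de Oliveira Castro, and E. Petit, *Stochastic rounding variance and probabilistic bounds: A new approach*, SIAM J. Sci. Comput., 45 (2023).

[5] E.-M. El Arar, M. Fasi, S.-I. Filip, and M. Mikaitis, *Probabilistic error analysis of limited-precision stochastic rounding*, arXiv:2408.03069.

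[6] P. Erdős and A. Rényi, *On a new law of large numbers*, J. Analyse Math., 23 (1970).

[7] W. Feller, *Generalization of a probability limit theorem of Cramér*, Trans. Amer. Math. Soc., 54 (1943).

[8] D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab., 3 (1975).

[9] E. Hallman, *A refined probabilistic error bound for sums*, arXiv:2104.06531.

[10] E. Hallman and I. C. F. Ipsen, *Precision-aware deterministic and probabilistic error bounds for floating point summation*, Numer. Math., 155 (2023).

[11] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.

[12] N. J. Higham and T. Mary, *A new approach to probabilistic rounding error analysis*, SIAM J. Sci. Comput., 41 (2019).

[13] N. J. Higham and T. Mary, *Sharper probabilistic backward error analysis for basic linear algebra kernels with random data*, SIAM J. Sci. Comput., 42 (2020).

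[14] I. C. F. Ipsen and H. Zhou, *Probabilistic error analysis for inner products*, SIAM J. Matrix Anal. Appl., 41 (2020).

[15] C.-P. Jeannerod and S. M. Rump, *Improved error bounds for inner products in floating-point arithmetic*, SIAM J. Matrix Anal. Appl., 34 (2013).

[16] S. Karlin and A. Dembo, *Limit distributions of maximal segmental score among Markov-dependent partial sums*, Adv. Appl. Probab., 24 (1992).

[17] M. Lange and S. M. Rump, *Sharp estimates for perturbation errors in summations*, Math. Comp., 88 (2019).

[18] W. F. Mascarenhas, *Floating point numbers are real numbers*, arXiv:1605.09202.

[19] S. M. Rump, *Error estimation of floating-point summation and dot product*, BIT, 52 (2012).

[20] P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi, and S. Seal, *A second-moment theory for floating-point reduction trees*, arXiv:2607.18758.
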